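\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\dist}{\operatorname{dist}}

\title{Postponing avalanches in the Abelian sandpile model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the stationary Abelian sandpile on $\{1,\dots,L\}^d$, the mean avalanche size is of order $L^2$. We ask for how long avalanches can be suppressed by a controller who starts from the stationary state and removes, on average, only $\varepsilon$ grains per grain added. For every $d\ge2$ and $\varepsilon>0$, we show that this is possible for a time proportional to the volume. A controller who may remove several grains at once can keep each of the first $\delta L^d$ avalanches below a size $S$, where $\delta$ and $S$ do not depend on $L$. A controller limited to one grain per step can reduce their mean size to at most $L^{2-2/(d+2)}\log L$, for typical initial configurations. The volume is the correct time scale: for small $\varepsilon$ and large $L$, no controller can even halve the mean size over $C\varepsilon\log(1/\varepsilon)L^d$ steps. This follows from a bound valid on every finite graph, based on a Gaussian upper tail for linear statistics of recurrent configurations. As an application, we consider discounted control with an intervention cost of order $L^2$ and an effective horizon $H\ge L^{d-1/(d+1)}$. The optimal cost is negligible compared with that of never intervening if and only if $H=o(L^d)$.
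\end{abstract}

\tableofcontents

\section{Introduction}

The Abelian sandpile model \cite{BTW,Dhar} is the standard example of self-organized criticality. Grains fall one by one on random vertices of a graph, overloaded vertices pass grains to their neighbors, and grains are lost at a sink. The system settles by itself in a state with avalanches on all scales. On the box $\{1,\dots,L\}^d$, the stationary mean number of topplings per added grain, denoted by $\bar\phi$, is of order $L^2$. The basic question in the control of such systems is whether rare, well-chosen interventions can prevent the large avalanches.

De Jongh, J\'arai, Boucherie and van Lieshout \cite{JJBL} turned this question into a Markov decision process. Before each addition, a controller may remove one grain at a cost $\beta$, and the objective is the long-run average of avalanche size plus intervention cost. They solve the problem on the one-dimensional lattice, the complete graph and the star graph. Their formula for the bias of the never-intervene policy has a discouraging consequence: in the long run, one removal saves at most $O(L^2)$ topplings. Removing a small fraction of the grains therefore prevents only a small fraction of the topplings. They leave open what happens under a discounted criterion, and under objectives that penalize large avalanches.

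We show that on lattices of dimension $d\ge2$ the answer is very different from the long-run one. An arbitrarily small intervention rate suffices to suppress large avalanches, and the suppression lasts until a positive density of sand has been added.

Throughout, the pile starts in its stationary distribution. A \emph{single-grain policy} removes at most one grain before each addition, as in \cite{JJBL}. A \emph{batch policy} may remove any number. Neither knows where future grains will fall. A policy has \emph{rate} at most $\varepsilon$ over $T$ steps if it removes at most $\varepsilon T$ grains in expectation. Our main result is the following; see Theorems \ref{thm:batch} and \ref{thm:single} for the full versions.

\begin{thm}\label{main1}
Let $d\ge2$ and $\varepsilon\in(0,1)$. There are $\delta>0$ and $S<\infty$, depending only on $d$ and $\varepsilon$, such that the following holds for all large $L$ and $T=\lfloor\delta L^d\rfloor$.
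\begin{enumerate}
\item[(a)] There is a batch policy of rate at most $\varepsilon$ under which none of the first $T$ avalanches has size larger than $S$.
\item[(b)] There is a single-grain policy of rate at most $\varepsilon$ under which the first $T$ avalanches have expected mean size $o(L^2)$. For a set of initial configurations of probability tending to one, the expected mean size is at most $L^{2-2/(d+2)}\log L$.
\end{enumerate}
For $d\ge3$, one can take $\delta\ge c\,\varepsilon^{6d+1}$ with $c=c(d)>0$.
\end{thm}

Nothing of this kind is possible in one dimension, or for a controller who does not look at the pile (Remark \ref{rem:openloop}). The second result shows that the suppression cannot last much longer. It is a special case of Theorem \ref{thm:limit}, which holds on every finite graph.

\begin{thm}\label{main2}
Let $d\ge1$ and $\varepsilon,\delta>0$, and let $T=\delta L^d$ be an integer. Under any batch policy of rate at most $\varepsilon$, the expected mean size of the first $T$ avalanches is at least
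\[
\bar\phi\left(1-C\left[\varepsilon+\sqrt{\frac{\varepsilon}{\delta}\log\Big(e+\frac{e}{\varepsilon\delta}\Big)}+\frac1{\delta L}\right]\right),\qquad C=C(d).
\]
This remains true if the controller knows all future additions.
\end{thm}

In particular, for small $\varepsilon$ and large $L$, the mean size cannot be halved once $\delta\ge C\varepsilon\log(1/\varepsilon)$. Together, the two theorems locate a transition in the discounted version of the decision process of \cite{JJBL}; see Theorem \ref{thm:discount}.

\begin{thm}\label{main3}
Let $d\ge2$, let $\beta=\beta_0L^2$ with $\beta_0>0$ fixed, and let the discount factor be $1-1/H$, where $H=H(L)\ge L^{d-1/(d+1)}$. The ratio of the optimal discounted cost to the discounted cost of never intervening tends to zero if and only if $H/L^d\to0$.
\end{thm}

This includes values of $\beta$ so large that never intervening is exactly optimal for the average cost.

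The idea behind Theorem \ref{main1} is as follows. Most grains added to a stationary pile cause small avalanches. A controller who could refuse the remaining grains before they land would store sand above the stationary density at little cost. Our controller can only remove such a grain after its avalanche has run, and that avalanche may cross the whole box. We show that acting late is almost as good. The topplings caused by grains that are later removed are dominated by a concave piecewise linear function, in which each such grain needs only a temporary crease. This function grows much more slowly than the number of topplings in the uncontrolled pile. Theorem \ref{main2} rests on an entropy argument: a pile that holds extra sand is improbable, and a few removals offer too few choices to reach one.

\subsection{Related work}

Control of self-organized criticality has mostly been studied by simulation. Cajueiro and Andrade \cite{CA1} trigger avalanches deliberately, and in \cite{CA2} they solve a discounted problem numerically for a small directed model. No\"el, Brummitt and D'Souza \cite{NBD} steer the addition site. The rigorous results closest to ours are \cite{JJBL} and the earlier paper \cite{JBL}, which treats the effect of one intervention on the next avalanche. We know of no earlier proof that interventions of arbitrarily small rate can suppress large avalanches.

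Theorem \ref{main1} uses the almost sure finiteness of avalanches in infinite volume. This is due to J\'arai and Redig \cite{JR} for $d\ge3$, with rates by Bhupatiraju, Hanson and J\'arai \cite{BHJ}, and to a recent preprint of Bou-Rabee \cite{BR} for $d=2$. Concave functions with integer slopes describe perturbations of the maximal stable configuration in the work of Kalinin and Shkolnikov \cite{KS1,KS2}; see \cite{KLSS} for the limit of many perturbations. Raising one face until a crease passes through a given point is their operation. We use it as a barrier over an arbitrary stable background, and bound its growth under repeated random use.

The Gaussian tail bound starts from the relation between recurrent configurations and external activity \cite{Merino,CLB}, and from the associated partition of connected subgraphs into intervals \cite{GS}. Moments of the total mass were studied through this relation in \cite{SW}. Our deletion of pairs of adjacent edges is borrowed from the theory of maximum genus \cite{Xuong}. The step from a tail bound to a bound for an adaptive choice follows Russo and Zou \cite{RZ}.

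\subsection{Organization}

Section \ref{sec:model} defines the control problem and records two comparison lemmas. Section \ref{sec:general} proves the limits of control on general graphs, including Theorem \ref{main2}. Section \ref{sec:lattice} constructs the policies on the lattice and proves Theorems \ref{main1} and \ref{main3}. Section \ref{sec:discussion} discusses what remains open.

\section{Model definition}\label{sec:model}

\subsection{The Abelian sandpile model}

Let $\mathcal G=(V\cup\{s\},E)$ be a finite connected graph with sink $s$, possibly with parallel edges but without loops, and let $n=|V|$. Functions on $V$ are extended by zero at $s$. We write $\one_x$ for the indicator of $x$, and
\[
\ip fg=\sum_{x\in V}f(x)g(x),\qquad
\Delta f(x)=\sum_{xy\in E}\big(f(x)-f(y)\big),\qquad
\|\nabla f\|_1=\sum_{xy\in E}|f(x)-f(y)|,
\]
where the middle sum runs over the edges at $x$.

A configuration $\eta:V\to\ZZ_{\ge0}$ is \emph{stable} if $\eta\le\deg-1$. A vertex $x$ with $\eta(x)\ge\deg(x)$ topples, which replaces $\eta$ by $\eta-\Delta\one_x$. The \emph{odometer} of a configuration records how often each vertex topples during stabilization. Two integer functions are \emph{equivalent} if their difference lies in $\Delta\ZZ^V$. We use two standard facts.

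\begin{enumerate}
\item[(F1)] \cite{Dhar} A stable configuration $\eta$ is recurrent if and only if every nonempty $B\subseteq V$ contains a vertex $x$ such that $\eta(x)$ is at least the number of edges from $x$ to $B$. Each equivalence class contains exactly one recurrent configuration. The uniform distribution $\mu$ on the recurrent configurations is stationary under adding a grain and stabilizing.
\item[(F2)] (Least action principle \cite{FLP}.) If $f:V\to\ZZ_{\ge0}$ and $\eta-\Delta f\le\deg-1$, then the odometer of $\eta$ is at most $f$.
\end{enumerate}

Let $\phi=\Delta^{-1}1$ and $\bar\phi=n^{-1}\sum_x\phi(x)$. The value $\phi(x)$ is the mean time for the continuous-time random walk from $x$ to reach the sink.

Our main example is the box $V_L=\{1,\dots,L\}^d$, with all other vertices of $\ZZ^d$ identified with the sink. In statements about boxes, $c$ and $C$ denote positive constants that depend only on $d$. On $V_L$ we have
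\begin{equation}\label{eq:phi}
cL^2\le\bar\phi\le\|\phi\|_\infty\le (L+1)^2/8,\qquad \|\nabla\phi\|_1\le CL^{d+1}.
\end{equation}
The first bounds are standard exit time estimates. The last follows from the Cauchy--Schwarz inequality and $\ip\phi{\Delta\phi}=n\bar\phi$.

\subsection{The control problem}

Let $\eta_0\sim\mu$, and let $X_1,X_2,\dots$ be uniform on $V$, independent of each other and of $\eta_0$. In step $t\ge1$, the controller first removes some of the grains present in $\eta_{t-1}$. Then a grain is added at $X_t$, and stabilization yields $\eta_t$. The \emph{avalanche size} $N_t$ is the number of topplings in step $t$.

Let $A_t=\sum_{j\le t}\one_{X_j}$. Let $R_t(x)$ and $u_t(x)$ be the numbers of removals and topplings at $x$ in the first $t$ steps, and let $|R_t|=\sum_xR_t(x)$. Then
\begin{equation}\label{eq:state}
\eta_t=\eta_0+A_t-R_t-\Delta u_t .
\end{equation}

\begin{definition}
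A \emph{batch policy} chooses the removals of step $t$ as a function of $\eta_0,X_1,\dots,X_{t-1}$. It is a \emph{single-grain policy} if it removes at most one grain in each step.
\end{definition}

We write $\EE_\eta$ for expectation given $\eta_0=\eta$. Taking the inner product of \eqref{eq:state} with $\phi$ gives the balance identity
\begin{equation}\label{eq:balance}
\sum_{t=1}^TN_t=\ip\phi{A_T}-\ip\phi{R_T}-\ip\phi{\eta_T-\eta_0}.
\end{equation}
Without interventions, the expectation of \eqref{eq:balance} is $T\bar\phi$, which is Dhar's formula. The last term is bounded in $T$ and does not affect the average cost studied in \cite{JJBL}. Our results concern the extent to which a controller can exploit it.

\subsection{Two comparison lemmas}

\begin{lem}\label{lem:compare}
Let $0\le f_1\le\dots\le f_T$ be integer functions with $\eta_0+A_t-R_t-\Delta f_t\le\deg-1$ for all $t\le T$. Then $u_t\le f_t$ for all $t\le T$. In particular, $u_t$ is at most its value without interventions.
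\end{lem}

\begin{proof}
The increment $u_t-u_{t-1}$ is the odometer of $\eta_0+A_t-R_t-\Delta u_{t-1}$. By induction, $f_t-u_{t-1}\ge0$, so (F2) gives $u_t-u_{t-1}\le f_t-u_{t-1}$. For the last claim, let $f_t$ count the topplings of the uncontrolled pile.
\end{proof}

This lemma is pathwise, so $f_t$ may depend on the future. It also allows steps in which no grain is added. The next lemma is a known extremal property of recurrent configurations; compare \cite{BS}.

\begin{lem}\label{lem:max}
Let $\eta:V\to\ZZ$ satisfy $\eta\le\deg-1$, and let $\xi$ be the recurrent configuration equivalent to $\eta$. Then $\ip\phi\eta\le\ip\phi\xi$.
\end{lem}

\begin{proof}
Write $\eta=\xi-\Delta v$ with $v$ integer-valued. Suppose that $\min v<0$, and let $B\subseteq V$ be the set of minimizers. For $x\in B$, the value $-\Delta v(x)$ is at least the number of edges from $x$ that leave $B$. For the vertex $x\in B$ given by (F1) for $\xi$, we get $\eta(x)\ge\deg(x)$, a contradiction. Hence $v\ge0$, and $\ip\phi{\xi-\eta}=\sum_xv(x)\ge0$.
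\end{proof}

\section{Limits of control on general graphs}\label{sec:general}

In this section $\mathcal G$ is arbitrary, and $D=\sum_{x\in V}\deg(x)^2$. We first show that a recurrent configuration is unlikely to hold much extra sand. We then deduce a bound on the number of topplings that any policy can save.

\subsection{A Gaussian upper tail for recurrent configurations}

\begin{thm}\label{thm:tail}
Let $\eta\sim\mu$. For every $a:V\to[0,1]$ and $\lambda\ge0$,
\[
\log\EE\exp\big(\lambda(\ip a\eta-\EE\ip a\eta)\big)\le2\lambda\|\nabla a\|_1+\lambda^2D/2 .
\]
\end{thm}

\begin{proof}
\emph{Step 1: burning edge by edge.} Order the edges, and let the burnt set be $\{s\}$ initially. Repeatedly examine the first unexamined edge with exactly one burnt end, and declare it open or closed. If it is open, its other end burns. Stop when there is no such edge. The run is \emph{successful} if all vertices burn.

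Successful runs correspond bijectively to spanning trees $\tau$, the tree being the set of open edges. Let $\mathcal T$ be the set of spanning trees, and let $\Ext(\tau)$ be the set of edges never examined in the run of $\tau$. For any edge $e$, let $\tail(e)$ and $\head(e)$ be the ends that burn earlier and later in this run. We drive the procedure in two ways.

First, given $J\subseteq E$, declare an edge open when it lies in $J$. The run is successful exactly when $J$ is a connected spanning subgraph. It produces the tree $\tau=\tau(J)$ exactly when $\tau\subseteq J\subseteq\tau\cup\Ext(\tau)$.

Second, given a stable $\eta$, declare an edge leading to an unburnt vertex $x$ open when it is the $(\deg(x)-\eta(x))$-th such edge examined. By (F1), the run is successful exactly when $\eta$ is recurrent. In that case, $\deg(x)-\eta(x)$ is the number of examined edges with head $x$, so
\[
\eta(x)=\#\{e:\tail(e)=x\}+\#\{e\in\Ext(\tau):\head(e)=x\}.
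\]
Conversely, for every tree $\tau$ this formula defines a stable configuration that produces $\tau$. We may therefore take $\tau$ uniform on $\mathcal T$ and write
\[
\ip a\eta=Y+Z,\qquad Y=\sum_{e\in E}a(\tail(e)),\qquad Z=\sum_{e\in\Ext(\tau)}a(\head(e)).
\]
The variable $Y$ takes values in an interval of length $\|\nabla a\|_1$, so $Y-\EE Y\le\|\nabla a\|_1$.

\emph{Step 2: the mean of $Z$.} For a cycle $\Gamma$, let $\omega(\Gamma)|\mathcal T|$ be the number of connected spanning subgraphs whose only cycle is $\Gamma$. For any $e\in\Gamma$, we have $\omega(\Gamma)=\PP(\Gamma\setminus\{e\}\subseteq\tau)$. For fixed $e$ these events are disjoint, so $\sum_{\Gamma\ni e}\omega(\Gamma)\le1$. Let $a^+(\Gamma)$ and $a^-(\Gamma)$ be the maximum and minimum of $a$ over the vertices of $\Gamma$. Then
\[
\sum_\Gamma\omega(\Gamma)\big(a^+(\Gamma)-a^-(\Gamma)\big)\le\sum_\Gamma\omega(\Gamma)\sum_{xy\in\Gamma}|a(x)-a(y)|\le\|\nabla a\|_1 .
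\]
By Step 1, the pairs $(\tau,e)$ with $e\in\Ext(\tau)$ correspond bijectively to the connected spanning subgraphs $\tau\cup\{e\}$ with one cycle, and $e$ lies on that cycle. Hence $\EE Z\ge\sum_\Gamma\omega(\Gamma)a^-(\Gamma)$, and
\begin{equation}\label{eq:mean}
\sum_\Gamma\omega(\Gamma)a^+(\Gamma)\le\EE Z+\|\nabla a\|_1 .
\end{equation}

\emph{Step 3: removing pairs of edges.} Expanding the product and using Step 1 gives
\begin{equation}\label{eq:expand}
\EE\prod_{e\in\Ext(\tau)}\big(1+\lambda a(\head(e))\big)=\frac1{|\mathcal T|}\sum_J\ \prod_{e\in J\setminus\tau(J)}\lambda a(\head(e)),
\end{equation}
where $J$ runs over the connected spanning subgraphs and heads refer to the run of $\tau(J)$.

Suppose that $J$ contains two vertices joined by three internally disjoint paths. One of these two vertices is not the sink. Delete the edges at that vertex of two of the three paths. The subgraph remains connected. Repeat this, by some fixed rule, for as long as possible. After $j$ pairs have been deleted, we are left with a connected spanning subgraph $J_0$ whose cycles $\Gamma_1,\dots,\Gamma_i$ are pairwise edge-disjoint.

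Deleting one edge from each of these cycles leaves a spanning tree, so $|J\setminus\tau(J)|=i+2j$. Each $\Gamma_l$ contains an edge outside $\tau(J)$, and these $i$ edges are distinct. Since $a\le1$, the term of $J$ in \eqref{eq:expand} is at most
\[
\lambda^{2j}\prod_{l=1}^i\lambda a^+(\Gamma_l).
\]
The subgraph $J$ is determined by $J_0$ and the set of deleted pairs. There are at most $P=\sum_{x\in V}\binom{\deg(x)}2$ possible pairs.

To count the subgraphs $J_0$ with given cycles, fix $e_l\in\Gamma_l$. Deleting $e_1,\dots,e_i$ from $J_0$ gives a spanning tree that contains the disjoint sets $\Gamma_l\setminus\{e_l\}$. The probability that $\tau$ contains a given edge set is a principal minor of a positive semidefinite matrix \cite{BP}. By Fischer's determinant inequality, the number of such $J_0$ is therefore at most $|\mathcal T|\prod_l\omega(\Gamma_l)$. It follows that \eqref{eq:expand} is at most
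\[
(1+\lambda^2)^P\prod_\Gamma\big(1+\lambda\omega(\Gamma)a^+(\Gamma)\big)\le\exp\Big(\lambda^2P+\lambda\sum_\Gamma\omega(\Gamma)a^+(\Gamma)\Big).
\]
Finally, $e^{\lambda z}\le(1+\lambda z)e^{\lambda^2/2}$ for $z\in[0,1]$, and $P+|E|/2\le D/2$. With \eqref{eq:mean}, we obtain
\[
\log\EE e^{\lambda(Z-\EE Z)}\le\lambda\|\nabla a\|_1+\lambda^2D/2 .
\]
Combining this with the bound on $Y$ completes the proof.
\end{proof}

By Chernoff's bound, $\PP(\ip a\eta-\EE\ip a\eta\ge2\|\nabla a\|_1+z)\le e^{-z^2/(2D)}$ for $z\ge0$. A centered variable has positive and negative parts of equal mean, so $\EE|\ip a\eta-\EE\ip a\eta|\le4\|\nabla a\|_1+4\sqrt D$. On $V_L$ with $d\ge2$, taking $a=\phi/\|\phi\|_\infty$ and using \eqref{eq:phi} gives
\begin{equation}\label{eq:L1}
\EE\big|\ip\phi\eta-\EE\ip\phi\eta\big|\le CL^{d+1}.
\end{equation}

\subsection{The number of topplings that can be saved}

\begin{thm}\label{thm:limit}
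Consider any rule for removing grains, possibly depending on future additions, with $\EE|R_T|\le m$ for some $m>0$. Then
\[
\EE\sum_{t=1}^TN_t\ \ge\ T\bar\phi-\|\phi\|_\infty\Big(m+\sqrt{2Dm\log(e+en/m)}\Big)-2\|\nabla\phi\|_1 .
\]
\end{thm}

\begin{proof}
Let $a=\phi/\|\phi\|_\infty$. For a deterministic $R\in\ZZ_{\ge0}^V$, let $\xi^R$ be the recurrent configuration equivalent to $\eta_0+A_T-R$. The class of $\eta_0$ is uniform and independent of $A_T$, so $\xi^R\sim\mu$. By Theorem \ref{thm:tail}, the variables
\[
Z_R=\ip a{\xi^R}-\EE\ip a{\eta_0}-2\|\nabla a\|_1
\]
satisfy $\EE e^{\lambda Z_R}\le e^{\lambda^2D/2}$ for $\lambda>0$. Define a probability distribution on $\ZZ_{\ge0}^V$ by
\[
q(R)=\Big(\frac n{m+n}\Big)^n\Big(\frac m{m+n}\Big)^{|R|}.
\]
We have $\lambda Z_{R_T}+\log q(R_T)\le\log\sum_Rq(R)e^{\lambda Z_R}$. Jensen's inequality gives
\[
\lambda\,\EE Z_{R_T}\le\frac{\lambda^2D}2+n\log\Big(1+\frac mn\Big)+m\log\Big(1+\frac nm\Big)\le\frac{\lambda^2D}2+m\log(e+en/m).
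\]
Optimizing over $\lambda$ yields $\EE Z_{R_T}\le\sqrt{2Dm\log(e+en/m)}$. By \eqref{eq:state} and Lemma \ref{lem:max}, we have $\ip\phi{\eta_T}\le\ip\phi{\xi^{R_T}}$. The result follows by taking expectations in \eqref{eq:balance}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Apply Theorem \ref{thm:limit} with $n=L^d$, $D=4d^2n$ and $m=\varepsilon\delta n$. Divide by $T$ and use \eqref{eq:phi}.
\end{proof}

\begin{remark}\label{rem:openloop}
In two situations, there is essentially no saving beyond $\|\phi\|_\infty$ topplings per intervention.

First, suppose that the controller attempts removals at sites chosen without knowledge of $\eta_0$, and that an attempt at an empty site fails. Let $\widetilde R\ge R_T$ count the attempts. Then $\xi^{\widetilde R}\sim\mu$, and Lemma \ref{lem:max} applies to $\eta_T-(\widetilde R-R_T)$. By \eqref{eq:balance}, the expected saving is at most $\|\phi\|_\infty\EE|\widetilde R|$.

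Second, a recurrent configuration on the one-dimensional lattice has at most one empty vertex. Hence $\ip\phi{\eta_T-\eta_0}\le\|\phi\|_\infty$, and every policy saves at most $\|\phi\|_\infty(\EE|R_T|+1)$ topplings in expectation.
\end{remark}

\section{Postponing avalanches on the lattice}\label{sec:lattice}

From now on, $d\ge2$. We first construct barriers for the topplings caused by grains that are later removed. We then decide which grains to remove, and analyze the two kinds of policy.

\subsection{Concave barriers}

In this subsection, $Q=\{1,\dots,k\}^d$, its complement is the sink, and $\Delta$ is the Laplacian of $Q$. Let $\dist(y)=\min_i\min(y_i,k+1-y_i)$.

\begin{lem}\label{lem:crease}
Let $F$ be the minimum of finitely many affine functions with integer coefficients, each nonnegative on $\{0,\dots,k+1\}^d$. Then the restriction of $F$ to $Q$ satisfies $\Delta F\ge0$. If the minimum at $x\in Q$ is attained by two functions with different slopes, then $\Delta F\ge\one_x$.

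Consequently, when one grain is added to a stable configuration on $Q$, each vertex $y$ topples at most $\dist(y)$ times.
\end{lem}

\begin{proof}
Let $p$ and $q$ be slopes, possibly equal, of functions attaining the minimum at $x$. Then
\[
F(x+e_i)\le F(x)+\min(p_i,q_i),\qquad F(x-e_i)\le F(x)-\max(p_i,q_i).
\]
Hence $\sum_{y\sim x}(F(x)-F(y))\ge\sum_i|p_i-q_i|$. Replacing the values outside $Q$ by zero only increases the left-hand side. For the last claim, if the grain is added at $x$, apply (F2) to $F(y)=\min(\dist(y),\dist(x))$.
\end{proof}

The next lemma is the key estimate. A slowly growing function can provide a crease at each of a sequence of random points, provided that the creases are needed one at a time.

\begin{lem}\label{lem:barrier}
Let $1\le\rho\le k$ be an integer, and let $x_1,x_2,\dots$ be independent and uniform on $Q$. There are random integer functions $0\le F_0\le F_1\le\cdots$ on $Q$, with $F_j$ determined by $x_1,\dots,x_j$, such that $\Delta F_0\ge0$, $\Delta F_j\ge\one_{x_j}$ for $j\ge1$, and
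\[
\EE\max_QF_j\le C\Big(\frac{k^2}\rho+\frac{j\rho^{d+1}}{k^d}\Big),\qquad j\ge0.
\]
\end{lem}

\begin{proof}
Let $I=\{0,\dots,\lceil k/\rho\rceil\}^d$ and $M=\lceil d(k+1)^2/\rho\rceil$. For $q\in I$, define
\[
a_q(y)=M+\rho|q|^2-2q\cdot y=M-|y|^2/\rho+\rho\,|y/\rho-q|^2,
\]
where $|\cdot|$ is the Euclidean norm. These affine functions have integer coefficients and distinct slopes, and they are nonnegative on $\{0,\dots,k+1\}^d$. For $h:I\to\ZZ_{\ge0}$, put
\[
F^h=\min_{q\in I}\big(a_q+\rho h(q)\big).
\]
Let $p(x)\in I$ be obtained by rounding the coordinates of $x/\rho$ down. Starting from $h_0=0$, define
\begin{equation}\label{eq:growth}
h_j(q)=\max\big\{h_{j-1}(q),\ h_{j-1}(p(x_j))+d+6-|q-p(x_j)|_\infty\big\}.
\end{equation}
By induction, $|h_j(q)-h_j(q')|\le|q-q'|_\infty$ for all $q,q'\in I$.

Set $F_0=F^{h_0}$. To define $F_j$ for $j\ge1$, write $h=h_{j-1}$, $x=x_j$ and $p=p(x)$. At $x$, the terms of $F^h$ are ordered in the same way as the numbers
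\[
\psi(q)=|x/\rho-q|^2+h(q).
\]
We have $\psi(p)\le h(p)+d$. One of the points $p\pm e_1$ lies in $I$, and there $\psi\le h(p)+d+4$. So the second smallest value $\psi^*$ of $\psi$, counted with multiplicity, is at most $h(p)+d+4$.

Choose a minimizer $q$ of $\psi$. Raise its term in $F^h$ until it ties at $x$ with the second smallest term. The amount added is a nonnegative integer, since both terms are integers at $x$. Let $F_j$ be the resulting minimum. Lemma \ref{lem:crease} gives $\Delta F_j\ge\one_x$. The raised term is $a_q+\rho\tilde h$, where
\[
\tilde h=\psi^*-|x/\rho-q|^2\le h(p)+d+6-|q-p|_\infty\le h_j(q).
\]
Here we used $|x/\rho-q|^2\ge|x/\rho-q|-1\ge|q-p|_\infty-2$. Thus $F^{h_{j-1}}\le F_j\le F^{h_j}$. In particular, the sequence $F_j$ is nondecreasing, and $F_j\le a_0+\rho h_j(0)=M+\rho h_j(0)$.

It remains to bound $h_j(0)$. Let $Z_j=\sum_{q\in I}e^{h_j(q)}$. By \eqref{eq:growth},
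\[
Z_j\le Z_{j-1}+Ce^{h_{j-1}(p(x_j))}.
\]
The point $p(x_j)$ takes each value with probability at most $(\rho/k)^d$, independently of $h_{j-1}$. Hence $\EE Z_j\le|I|\exp(Cj(\rho/k)^d)$. By Jensen's inequality,
\[
\EE h_j(0)\le\log|I|+Cj(\rho/k)^d .
\]
Since $M+\rho\log|I|\le Ck^2/\rho$, the lemma follows.
\end{proof}

\subsection{Accepting and canceling grains}

Let $\Lambda_r(x)=x+\{-r,\dots,r\}^d$. We use the following facts about the infinite-volume limit.

\begin{enumerate}
\item[(F3)] Along any sequence of boxes exhausting $\ZZ^d$, the stationary distributions converge weakly to the same translation-invariant measure $\nu$ \cite{AJ,JR,JW}. This measure is tail trivial, and hence ergodic \cite{JR}.
\item[(F4)] Let $\vartheta(r)$ be the $\nu$-probability that adding a grain at the origin topples a vertex outside $\Lambda_r(0)$. Then $\vartheta(r)\to0$ as $r\to\infty$; see \cite{JR} for $d\ge3$ and \cite[Theorem 1.1]{BR} for $d=2$. For $d\ge3$, we have $\vartheta(r)\le Cr^{-1/6}$ \cite[Theorem 1.2]{BHJ}.
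\end{enumerate}

Fix $\varepsilon\in(0,1)$ for the rest of the construction, and set
\begin{equation}\label{eq:param}
\gamma=\frac\varepsilon{16d},\qquad r=\min\{r'\ge1:\vartheta(r')<\gamma\},\qquad\delta=\frac\gamma{(4r+5)^d}.
\end{equation}
For $d\ge3$, (F4) gives $r\le C\varepsilon^{-6}$, and so $\delta\ge c\,\varepsilon^{6d+1}$.

Let $o_x$ be the odometer of $\eta_0+\one_x$ on $V_L$. Call $x$ \emph{good} if $\Lambda_{r+1}(x)\subseteq V_L$ and $o_x$ vanishes outside $\Lambda_r(x)$. For good $x$, Lemma \ref{lem:crease} applied to $\Lambda_r(x)$ gives $o_x\le r+1$. Let $b(\eta_0)$ be the fraction of vertices that are not good, and let $\Omega_L^*=\{\eta:b(\eta)\le\gamma\}$.

\begin{lem}\label{lem:good}
As $L\to\infty$, we have $\EE|b(\eta_0)-\vartheta(r)|\to0$. In particular, $\mu(\Omega^*_L)\to1$, and $\EE b(\eta_0)\le\gamma$ for large $L$.
\end{lem}

\begin{proof}
Away from the boundary, whether $x$ is good depends only on the heights in $\Lambda_{r+1}(x)$. Tile all but a boundary layer of $V_L$ by cubes of a fixed side length $M$. By (F3), the law of the heights around such a cube tends to its law under $\nu$, uniformly as the distance from the cube to the boundary grows. Hence
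\[
\limsup_{L\to\infty}\EE|b(\eta_0)-\vartheta(r)|\le\EE_\nu\Big|M^{-d}\,\#\big\{x\in\{1,\dots,M\}^d:x\text{ is not good}\big\}-\vartheta(r)\Big|.
\]
The right-hand side tends to zero as $M\to\infty$, by the ergodic theorem.
\end{proof}

\begin{definition}
The grain added in step $t$ is \emph{accepted} if $X_t$ is good and $|X_t-X_j|_\infty>2r+2$ for all $j<t$. Otherwise it is \emph{rejected}.
\end{definition}

Acceptance refers to the initial configuration, and not to the current one. For $t\le\delta L^d$, the choice of $\delta$ gives
\begin{equation}\label{eq:reject}
\PP(\text{grain $t$ is rejected}\mid\eta_0,X_1,\dots,X_{t-1})\le b(\eta_0)+\gamma .
\end{equation}
The cubes $\Lambda_{r+1}(X_j)$ of the accepted grains are disjoint, and $\one_{X_j}-\Delta o_{X_j}$ is supported on the corresponding cube. Hence, for any set $\mathcal A$ of accepted grains,
\begin{equation}\label{eq:virtual}
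\eta_0+\sum_{j\in\mathcal A}\big(\one_{X_j}-\Delta o_{X_j}\big)\le2d-1 .
\end{equation}

We would like to remove each rejected grain from the vertex $x$ where it landed, but its avalanche may have left $x$ empty. To \emph{cancel} the grain, we go through the non-sink neighbors $y$ of $x$ in turn. If $x$ is currently occupied, we remove one grain from $x$ and stop. Otherwise, we remove one grain from $y$ and pass to the next neighbor. This takes at most $2d$ removals.

\begin{lem}\label{lem:cancel}
Suppose that, between the landing of a grain at $x$ and the end of its cancellation, no other removals occur at $x$ or its neighbors. Then all removals in the cancellation are feasible, even if further additions and avalanches occur in the meantime. Moreover, the function $z$ that counts these removals satisfies
\[
\one_x-z-\Delta g\le0\qquad\text{for some }g\in\{0,\one_x\}.
\]
\end{lem}

\begin{proof}
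Let $y$ be a neighbor of $x$. Just after the addition, $\eta(x)+\eta(y)\ge1$. This inequality is preserved by additions and by topplings, since a toppling of either vertex puts a grain on the other. It therefore holds until a grain is removed from $x$ or $y$. So if $x$ is empty when it is the turn of $y$, then $y$ is occupied.

If a grain is removed from $x$, take $g=0$. Otherwise $z=\sum_{y\sim x}\one_y$, and $g=\one_x$ gives $\one_x-z-\Delta g=(1-2d)\one_x$.
\end{proof}

\subsection{Bounded avalanches under a batch policy}

We divide the box into cells by empty firebreaks. Firebreaks alone would force the controller to collect nearly all the added sand from them. Canceling the rejected grains makes the sand stay in the cells.

\begin{thm}\label{thm:batch}
Let $d\ge2$ and $\varepsilon\in(0,1)$, and let $\delta$ be given by \eqref{eq:param}. There is an integer $k\le C(\varepsilon\delta)^{-(d+2)}$ such that the following holds for all large $L$ and $T=\lfloor\delta L^d\rfloor$. There is a batch policy with $\EE|R_T|\le\varepsilon T$ under which each of the first $T$ avalanches is confined to a cube of side $k$ and has size at most $k^{d+1}$. After the first step, this policy removes at most $4dk^{d-1}$ grains per step.
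\end{thm}

\begin{proof}
Let $k\ge r$, to be chosen below. The \emph{cells} are the cubes $(k+1)v+\{1,\dots,k\}^d$, $v\in\ZZ^d$, that are contained in $V_L$. Let $W$ be the set of remaining vertices of $V_L$. For large $L$, we have $|W|\le Cn/k$. In this proof we also reject grain $t$ if $\Lambda_{r+1}(X_t)$ is not contained in a cell. This adds at most $Cr/k$ to the right-hand side of \eqref{eq:reject}.

The policy acts as follows before each addition. It removes all grains from $W$. If the previous grain landed in a cell and was rejected, it also cancels that grain, treating the complement of the cell as the sink.

\emph{Avalanches stay in cells.} A grain that lands in $W$ causes no toppling. If a grain lands in a cell, then by Lemma \ref{lem:crease} the stabilization of that cell topples each of its boundary vertices at most once. Each vertex of $W$ then receives at most one grain and does not topple. So each cell evolves as a sandpile with its complement as the sink. The bounds on the avalanches and on the removals per step follow.

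\emph{Topplings in a cell.} Fix a cell $Q$. Let $\Delta$ now denote its Laplacian, and restrict all functions to $Q$. Let $j(t)$ be the number of grains added to $Q$ in the first $t$ steps. The successive landing sites in $Q$ are independent, uniform, and independent of the process $j(\cdot)$. Let $F_j$ be the functions of Lemma \ref{lem:barrier} for these sites, with $\rho=\lceil k^{2/(d+2)}\rceil$.

Let $w_t$ be the sum of $o_{X_j}$ over the grains accepted in $Q$ up to step $t$, plus the sum of the functions $g$ of Lemma \ref{lem:cancel} over the cancellations completed in $Q$ up to step $t$. Only grain $t$ can be rejected and not yet canceled. By \eqref{eq:virtual} and Lemma \ref{lem:cancel},
\[
\eta_0+A_t-R_t-\Delta w_t\le2d-1+\one_{X_t}\qquad\text{on }Q .
\]
Also $\Delta F_{j(t)}\ge\one_{X_t}$ on $Q$. Lemma \ref{lem:compare} gives $u_T\le w_T+F_{j(T)}$. We have $w_T\le r+1+A_T$ and $\EE j(T)\le k^d$. Therefore
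\begin{equation}\label{eq:cellodo}
\EE u_T(y)\le r+2+C\big(k^2/\rho+\rho^{d+1}\big)\le Ck^{2-2/(d+2)},\qquad y\in Q .
\end{equation}

\emph{Outflow from a cell.} The number of grains that topple out of $Q$ is $\ip1{\Delta u_T}$. Let $\ell=\lceil k^{1-1/(d+2)}\rceil$ and $\chi=\min(1,\dist/\ell)$, where $\dist$ is the distance to the complement of $Q$. Then
\[
\ip1{\Delta u_T}=\ip{\Delta\chi}{u_T}+\ip{1-\chi}{\Delta u_T}.
\]
By Lemma \ref{lem:crease}, $\Delta\chi\ge0$, and its total mass is $\ip\chi{\Delta1}=2dk^{d-1}/\ell$. The function $1-\chi$ takes values in $[0,1]$ and is supported on at most $2d\ell k^{d-1}$ vertices. By \eqref{eq:state}, $\Delta u_T\le\eta_0+A_T$, which has mean at most $2d$ at each vertex. With \eqref{eq:cellodo}, we obtain
\[
\EE\ip1{\Delta u_T}\le Ck^{d-1}\Big(\frac{k^{2-2/(d+2)}}\ell+\ell\Big)\le Ck^{d-1/(d+2)} .
\]

\emph{The number of removals.} A grain removed from $W$ was there initially, landed there, or toppled out of a cell. There are at most $n/k^d$ cells, and each cancellation removes at most $2d$ grains. By \eqref{eq:reject} and Lemma \ref{lem:good}, for large $L$,
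\[
\EE|R_T|\le\frac{Cn}k+Cnk^{-1/(d+2)}+2dT\Big(2\gamma+\frac{Cr}k\Big)\le\Big(\frac\varepsilon4+\frac C\delta\,k^{-1/(d+2)}\Big)T .
\]
Here we used $n\le2T/\delta$ and $r\le1/\delta$. It suffices to take $k=\lceil(C'/(\varepsilon\delta))^{d+2}\rceil$ with $C'=C'(d)$ large enough.
\end{proof}

\subsection{One removal per step}

A single-grain policy cannot build the firebreaks before sand starts to fall. We do without them, and apply Lemma \ref{lem:barrier} to the whole box. Let
\[
T_L=L^{d-2/(d+1)}\log L .
\]

\begin{thm}\label{thm:single}
Let $d\ge2$ and $\varepsilon\in(0,1)$, and let $\delta$ be given by \eqref{eq:param}. For all large $L$ and every integer $T\in[T_L,\delta L^d]$, there is a single-grain policy with $\EE|R_T|\le\varepsilon T$ and
\begin{equation}\label{eq:single}
\EE_\eta\Big[\frac1T\sum_{t=1}^TN_t\Big]\le CL^2\Big(\frac{T_L}T\Big)^{(d+1)/(d+2)},\qquad\eta\in\Omega_L^* .
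\end{equation}
If $T/T_L\to\infty$, then also $\EE\sum_{t\le T}N_t=o(TL^2)$ for the stationary start.
\end{thm}

\begin{proof}
If $\eta_0\notin\Omega^*_L$, the policy never intervenes. Suppose that $\eta_0=\eta\in\Omega_L^*$.

\emph{The policy.} Let $K=2d\lceil4(d+1)\log L\rceil$. Divide the first $T$ steps into consecutive blocks of length $K$, the last of which may be shorter. A rejected grain $t$ is \emph{abandoned} in either of two cases:
\begin{enumerate}
\item[(i)] its block contains more than $K/(2d)$ rejected grains;
\item[(ii)] $|X_t-X_j|_1\le2$ for some $j$ with $0<t-j<2K$.
\end{enumerate}
The other rejected grains of a block are canceled during the next block, in order of arrival and with one removal per step. By (i), a full block provides enough steps. The policy stops intervening after step $T$.

Any other removal between the landing of such a grain $t$ and the end of its cancellation belongs to a grain $j$ with $0<t-j<2K$. By (ii), Lemma \ref{lem:cancel} applies. Moreover, at the end of any step $t\le T$, each rejected grain $j\le t$ is canceled, is abandoned, or satisfies $t-j<2K$.

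By \eqref{eq:reject}, each grain is rejected with conditional probability at most $2\gamma\le1/(8d)$. Hence $\EE_\eta|R_T|\le4d\gamma T\le\varepsilon T$. If $Y$ is the number of rejections in a block, then $\EE_\eta2^Y\le e^{K/(8d)}$, so
\[
\PP_\eta\big(Y>K/(2d)\big)\le e^{K/(8d)}\,2^{-K/(2d)}\le e^{-K/(8d)}\le L^{-(d+1)} .
\]
The number $B$ of abandoned grains therefore satisfies
\begin{equation}\label{eq:abandon}
\EE_\eta B\le T\big(L^{-(d+1)}+CK/n\big).
\end{equation}

\emph{The barrier.} Let $\rho=\lceil L(K/T)^{1/(d+2)}\rceil$. For large $L$, we have $\rho\le L$ and $\rho\le2L(K/T)^{1/(d+2)}$. Apply Lemma \ref{lem:barrier} with $Q=V_L$ separately to each of the $2K$ subsequences of $X_1,X_2,\dots$ given by the residue of the index modulo $2K$. Let $U_t$ be the sum of the $2K$ resulting functions after step $t$. Each of the last $2K$ grains is the most recent one in its own subsequence. Thus $U_t$ is nondecreasing in $t$, and
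\[
\Delta U_t\ge\sum_{j\le t:\ t-j<2K}\one_{X_j},\qquad
\EE\max U_T\le C\Big(\frac{KL^2}\rho+\frac{T\rho^{d+1}}n\Big)\le\frac{CT\rho^{d+1}}n .
\]
For an abandoned grain at $x$, the function $y\mapsto\min(y_1,x_1)$ is at most $L$ on $V_L$. By Lemma \ref{lem:crease}, its Laplacian is at least $\one_x$. Let $U'_t$ be the sum of these functions over the abandoned grains $j\le t$.

Finally, let $w_t$ be the sum of $o_{X_j}$ over the accepted grains $j\le t$, plus the sum of the functions $g$ of Lemma \ref{lem:cancel} over the cancellations completed up to step $t$. Removals made in an unfinished cancellation only lower the heights. So \eqref{eq:virtual} and Lemma \ref{lem:cancel} give
\[
\eta_0+A_t-R_t-\Delta w_t\le2d-1+\sum_{\substack{j\le t\text{ rejected,}\\\text{not yet canceled}}}\one_{X_j}\le2d-1+\Delta(U_t+U'_t).
\]
By Lemma \ref{lem:compare}, $u_T\le w_T+U_T+U'_T$.

Each grain contributes at most $(r+1)(2r+1)^d$ to $\sum_yw_T(y)$. Summing over the vertices and using \eqref{eq:abandon}, we find
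\[
\EE_\eta\Big[\frac1T\sum_{t=1}^TN_t\Big]\le(r+1)(2r+1)^d+C\rho^{d+1}+CKL .
\]
We have
\[
\rho^{d+1}\le CL^{d+1}\Big(\frac{\log L}T\Big)^{(d+1)/(d+2)}=CL^2\Big(\frac{T_L}T\Big)^{(d+1)/(d+2)} .
\]
Since $T\le L^d$, the last expression is at least $cL^{3/2}$. It therefore dominates the other two terms for large $L$, which proves \eqref{eq:single}.

\emph{The exceptional initial configurations.} On the event $\eta_0\notin\Omega_L^*$, the pile is uncontrolled. Both $\eta_0$ and the uncontrolled configuration at time $T$ have unconditional law $\mu$. By \eqref{eq:balance} and \eqref{eq:L1},
\[
\EE\Big[\sum_{t=1}^TN_t\,;\ \eta_0\notin\Omega^*_L\Big]\le\big(1-\mu(\Omega_L^*)\big)T\bar\phi+CL^{d+1}.
\]
This is $o(TL^2)$, by Lemma \ref{lem:good} and because $L^{d-1}=o(T_L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Part (a) is Theorem \ref{thm:batch}, with $S=k^{d+1}$. For part (b), take $T=\lfloor\delta L^d\rfloor$ in Theorem \ref{thm:single}. The bound \eqref{eq:single} is then at most $CL^{2-2/(d+2)}(\delta^{-1}\log L)^{(d+1)/(d+2)}$, which is less than $L^{2-2/(d+2)}\log L$ for large $L$. The bound on $\delta$ was noted after \eqref{eq:param}.
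\end{proof}

\subsection{The discounted-cost criterion}

For $H>1$, let $\alpha=1-1/H$. Define the normalized optimal discounted cost by
\[
v_L(H)=\inf\ \frac1H\,\EE\sum_{t\ge1}\alpha^{t-1}\big(N_t+\beta(|R_t|-|R_{t-1}|)\big),
\]
where the infimum is over single-grain policies. This is the discounted value of the decision process of \cite{JJBL}, averaged over the stationary start. Although our policies use memory, the infimum is attained by a stationary deterministic policy \cite[Chapter 6]{Puterman}. Never intervening has normalized cost $\bar\phi$.

\begin{thm}\label{thm:discount}
Let $d\ge2$ and $\beta=\beta_0L^2$ with $\beta_0>0$ fixed. Let $H=H(L)$ satisfy $H/T_L\to\infty$. Then
\[
v_L(H)/\bar\phi\to0\quad\Longleftrightarrow\quad H/L^d\to0 .
\]
The same holds if batch policies are allowed.
\end{thm}

\begin{proof}
For a given policy, let $\mathcal C_t$ be the expected undiscounted cost of the first $t$ steps. By summation by parts, its normalized discounted cost is $H^{-2}\sum_{t\ge1}\alpha^{t-1}\mathcal C_t$.

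Suppose that $H/L^d\to0$. Fix $\kappa\ge1$ and $\varepsilon\in(0,1)$, and let $T=\lceil\kappa H\rceil$. For large $L$, Theorem \ref{thm:single} applies. For its policy, $\mathcal C_t\le\beta\varepsilon T+o(TL^2)$ when $t\le T$. For $t>T$, Lemma \ref{lem:compare} gives $\mathcal C_t\le\beta\varepsilon T+t\bar\phi$. Since $\sum_{t>T}t\alpha^{t-1}=\alpha^T(TH+H^2)$, we obtain
\[
\limsup_{L\to\infty}\frac{v_L(H)}{L^2}\le\beta_0\varepsilon\kappa+C(\kappa+1)e^{-\kappa}.
\]
Let $\varepsilon\to0$ and then $\kappa\to\infty$.

Conversely, suppose that $H\ge\delta_0L^d$ along a subsequence, for some $\delta_0>0$, and that some batch policies have normalized cost $o(L^2)$ along it. Let $T=\lfloor H\rfloor$. Since $\alpha^{T-1}\ge1/e$, we get $\mathcal C_T=o(TL^2)$. Hence these policies have rate $o(1)$ and expected mean avalanche size $o(L^2)$ over $T$ steps. But by Theorem \ref{main2}, a rate of $o(1)$ forces an expected mean size of at least $(1-o(1))\bar\phi$. This contradicts \eqref{eq:phi}.
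\end{proof}

Theorem \ref{main3} follows, since $L^{d-1/(d+1)}/T_L\to\infty$. It is shown in \cite{JJBL} that on $V_L$ the never-intervene policy is average-cost optimal exactly when $\beta\ge\|\phi\|_\infty$. Together with \eqref{eq:phi}, this gives the following contrast between the two criteria.

\begin{cor}
Let $d\ge2$ and $\beta=\beta_0L^2$ with $\beta_0>1/8$. Suppose that $H/T_L\to\infty$ and $H/L^d\to0$. For large $L$, never intervening is average-cost optimal, yet its discounted cost exceeds the optimal one by a factor that tends to infinity.
\end{cor}

\section{Discussion}\label{sec:discussion}

On lattices of dimension at least two, a controller with an arbitrarily small intervention rate can suppress large avalanches for a time proportional to the volume, and no longer. The avalanches are postponed and not avoided. By \eqref{eq:balance}, the saving beyond $\ip\phi{R_T}$ is stored in the pile as extra sand, and the corresponding topplings occur when the pile returns to stationarity. Several questions remain.

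First, we have not determined the best dependence of $\delta$ on $\varepsilon$. For $d\ge3$, it lies between $c\,\varepsilon^{6d+1}$ and $C\varepsilon\log(1/\varepsilon)$. For $d=2$, the lower bound is much weaker, since the bound on $\vartheta(r)$ in \cite{BR} is a power of $1/\log r$. If the upper bound is sharp up to logarithms, then $m$ removals buy about $\sqrt{mL^d}$ quiet steps when $m$ is a small fraction of the volume.

Second, our bound on every avalanche requires a batch policy, whose first step builds the firebreaks. For single-grain policies we bound only the mean size. It would be interesting to know whether such a policy can make all avalanches bounded after an initial period of $o(L^d)$ steps.

Third, at horizons $H=\delta L^d$, the optimal discounted cost has the same order as the cost of never intervening. Its limit as a function of $\delta$ should describe the trade-off between storing sand and removing it.

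Finally, a controller of small rate cannot substantially lower the long-run mean avalanche size. It might still be able to release the stored sand through many moderate avalanches in place of a few very large ones. Our results do not decide whether this can be sustained indefinitely.

\begin{thebibliography}{99}

\bibitem{BTW} P. Bak, C. Tang and K. Wiesenfeld. Self-organized criticality: an explanation of the $1/f$ noise. \emph{Phys. Rev. Lett.} 59 (1987).

\bibitem{Dhar} D. Dhar. Self-organized critical state of sandpile automaton models. \emph{Phys. Rev. Lett.} 64 (1990).

\bibitem{JJBL} M. C. de Jongh, A. A. J\'arai, R. J. Boucherie and M. N. M. van Lieshout. Controlling avalanche sizes in the Abelian sandpile model. arXiv:2611.15549 (2026).

\bibitem{CA1} D. O. Cajueiro and R. F. S. Andrade. Controlling self-organized criticality in sandpile models. \emph{Phys. Rev. E} 81 (2010).

\bibitem{CA2} D. O. Cajueiro and R. F. S. Andrade. Dynamical programming approach for controlling the directed Abelian Dhar--Ramaswamy model. \emph{Phys. Rev. E} 82 (2010).

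\bibitem{NBD} P.-A. No\"el, C. D. Brummitt and R. M. D'Souza. Controlling self-organizing dynamics on networks using models that self-organize. \emph{Phys. Rev. Lett.} 111 (2013).

\bibitem{JBL} M. C. de Jongh, R. J. Boucherie and M. N. M. van Lieshout. Optimal local interventions in the two-dimensional Abelian sandpile model. arXiv:2603.24459 (2026).

\bibitem{JR} A. A. J\'arai and F. Redig. Infinite volume limit of the Abelian sandpile model in dimensions $d\ge3$. \emph{Probab. Theory Related Fields} 141 (2008).

\bibitem{BHJ} S. Bhupatiraju, J. Hanson and A. A. J\'arai. Inequalities for critical exponents in $d$-dimensional sandpiles. \emph{Electron. J. Probab.} 22 (2017).

\bibitem{BR} A. Bou-Rabee. Sandpile avalanches in two dimensions are finite. arXiv:2610.13940 (2026).

\bibitem{KS1} N. Kalinin and M. Shkolnikov. Tropical curves in sandpiles. \emph{C. R. Math. Acad. Sci. Paris} 354 (2016).

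\bibitem{KS2} N. Kalinin and M. Shkolnikov. Introduction to tropical series and wave dynamic on them. \emph{Discrete Contin. Dyn. Syst.} 38 (2018).

\bibitem{KLSS} N. Kalinin, E. Lupercio, H. Serrano and M. Shkolnikov. Many-point tropical relaxation and the Monge--Amp\`ere equation. arXiv:2607.25878 (2026).

\bibitem{Merino} C. Merino L\'opez. Chip firing and the Tutte polynomial. \emph{Ann. Comb.} 1 (1997).

\bibitem{CLB} R. Cori and Y. Le Borgne. The sand-pile model and Tutte polynomials. \emph{Adv. in Appl. Math.} 30 (2003).

\bibitem{GS} I. M. Gessel and B. E. Sagan. The Tutte polynomial of a graph, depth-first search, and simplicial complex partitions. \emph{Electron. J. Combin.} 3 (1996).

\bibitem{SW} X. Sun and D. B. Wilson. Sandpiles and unicycles on random planar maps. arXiv:1506.08881 (2015).

\bibitem{Xuong} N. H. Xuong. How to determine the maximum genus of a graph. \emph{J. Combin. Theory Ser. B} 26 (1979).

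\bibitem{RZ} D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory} 66 (2020).

\bibitem{FLP} A. Fey, L. Levine and Y. Peres. Growth rates and explosions in sandpiles. \emph{J. Stat. Phys.} 138 (2010).

\bibitem{BS} M. Baker and F. Shokrieh. Chip-firing games, potential theory on graphs, and spanning trees. \emph{J. Combin. Theory Ser. A} 120 (2013).

\bibitem{BP} R. Burton and R. Pemantle. Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances. \emph{Ann. Probab.} 21 (1993).

\bibitem{AJ} S. R. Athreya and A. A. J\'arai. Infinite volume limit for the stationary distribution of Abelian sandpile models. \emph{Comm. Math. Phys.} 249 (2004); erratum, 264 (2006).

\bibitem{JW} A. A. J\'arai and N. Werning. Minimal configurations and sandpile measures. \emph{J. Theoret. Probab.} 27 (2014).

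\bibitem{Puterman} M. L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\end{thebibliography}

\end{document}
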